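\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Arc Consistency and Implied Equalities for Free MDDs in
Almost-Linear Expected Time per Search Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Multi-Valued Decision Diagrams (MDDs) are attractive as generic global
constraints because generalized arc consistency (GAC) can be maintained
along a whole root-to-leaf path of the search tree for about the price
of one scan. This guarantee has two limits. When variables are skipped
it relies on a fixed variable order, and it covers only consequences
about single variables. We remove both limits. For any free MDD of size
$m$, possibly nondeterministic and with skipped variables, we maintain
GAC, all implied equalities $x_i=x_j$ and all implied equivalences
$(x_i=v)\Leftrightarrow(x_j=w)$ in expected time $m^{1+o(1)}$ per search
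path. The algorithm never errs. Its time bound assumes that the solver
does not inspect its random choices. The main tool is a data structure
that maintains explicit generators for the lattice spanned by the paths
of the diagram. We also determine which fixed binary relations can be
watched at this cost. Every rectangular relation can, and under the
Orthogonal Vectors hypothesis every other relation needs time
$m^{2-o(1)}$ before the search has even begun.
\end{abstract}

\section{Introduction}
A constraint solver alternates between branching and propagation.
Constraints with no special combinatorial structure can be compiled
into decision diagrams and propagated by a generic algorithm. The
diagrams are large, so scanning them at every search node is too
expensive. Tiedemann, Andersen and Pagh \cite{TAP}, building on Pesant
\cite{Pesant}, showed how to spread essentially one scan of an ordered
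Multi-Valued Decision Diagram (MDD) over an entire root-to-leaf path of
the search tree while maintaining Generalized Arc Consistency (GAC).

Two questions about the reach of this guarantee remain. The first is
how compact the diagram may be. \emph{Free} diagrams, in which
different paths test the variables in different orders, can be
exponentially smaller than ordered ones \cite{Wegener}. However, the
treatment of skipped variables in \cite{TAP} depends on every edge
skipping an interval of one fixed order.

The second question is how much the constraint can tell the solver.
Domains are a narrow channel between constraints \cite{Store}. Suppose
that one constraint implies $x_i=y_i$ for $n$ pairs of Boolean
variables and restricts nothing else, while another demands
$(x_1,\dots,x_n)\ne(y_1,\dots,y_n)$. Backtracking with GAC visits $2^n$
leaves, whereas the second constraint fails at once if it is told the
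equalities. Implied equalities are also what cooperating decision
procedures exchange \cite{NO}.

We show that a solver can have both free diagrams and equalities in
almost-linear time. Let $m$ be the size of the constraint and $N\le m$
the sum of the domain sizes. Our expected time per search path is
\begin{equation}\label{eq:T}
  T \;=\; m\cdot 2^{O(\sqrt{\log N\,\log\log m})}\cdot\log^{O(1)}m .
\end{equation}
This is $m^{1+o(1)}$, and it is at most
$mN^{\varepsilon}\log^{O(1/\varepsilon)}m$ for every
$\varepsilon\in(0,1]$.

Section~\ref{sec:search} describes the setting and states the main
theorem. Section~\ref{sec:read} reduces it to a problem about closed
walks in a graph under edge deletions. Sections~\ref{sec:cluster}
and~\ref{sec:lattice} solve that problem. Section~\ref{sec:other}
treats linear equations and other binary relations, and gives lower
bounds.

\subsection{Related Work}
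Propagators and clause encodings for representations more general than
ordered MDDs \cite{GS,KS} assume \emph{smoothness}, meaning that no
variable is skipped. The general method for smoothing \cite{Darwiche}
can multiply the size by the number $n$ of variables. The near-linear
method of Shih et al.\ \cite{Shih} needs a fixed variable tree.
Nightingale et al.\ \cite{Short} detect skipped variables by counting
within an explicit list of supports. Our test for a skipped variable is
a linear-algebraic version of their count.

Equivalent variables and affine envelopes of ordered binary diagrams
have been computed statically \cite{BS,KK,HSSW}. The underlying linear
algebra goes back to Karr \cite{Karr}, and Gulwani and Necula \cite{GN}
replace it by evaluation at random points. In our setting their idea
finds all equalities in one randomized scan, which gives $O(Nm)$ time
per search path. We know of no earlier bound substantially below $nm$
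per path, either for GAC on free diagrams or for equalities on ordered
ones. Our contributions are the following.

\begin{itemize}
\item We maintain GAC and all implied equalities on free MDDs in
  expected time $T$ per path, without error
  (Theorem~\ref{thm:main}).
\item We maintain explicit generators for the gains of the closed walks
  of a graph under oblivious edge deletions
  (Theorem~\ref{thm:lattice}). For an additive term polynomial in $N$
  and $\log m$, and a small error probability, this yields \emph{all}
  implied linear equations (Corollary~\ref{cor:affine}).
\item Under the Orthogonal Vectors hypothesis we classify the binary
  relations whose entailment can be watched in almost-linear time
  (Theorem~\ref{thm:dichotomy}). Unconditionally, equalities cannot be
  found by monotone circuits of almost-linear size
  (Proposition~\ref{prop:monotone}).
\end{itemize}

Several ingredients are borrowed. The hierarchy of low-diameter
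clusters comes from Alon et al.\ \cite{AKPW}, and dynamic versions
appear in \cite{BPW,FG,CZ}. Shortest path trees \cite{ES} rooted at
random centres are used as in \cite{RZ,BPW}. The perturbation argument
in Lemma~\ref{lem:stable} is adapted from Kalai and Vempala \cite{KV}.
Sparse cycle bases of static graphs are constructed in
\cite{Rizzi,LPS}. The new difficulty is that explicit generators on one
level of the hierarchy are built from those of the level below, so that
changes multiply from level to level. We control this by letting an
edge grow longer whenever its vector changes. Shortest paths then avoid
the edges that change often.

\subsection{Notation}
The variables are $x_1,\dots,x_n$ and their current domains are
$D_1,\dots,D_n$. The initial domains are nonempty and have total size
$N$. A \emph{single assignment} is a pair $(x_i,v)$ with $v$ in the
initial domain of $x_i$. Logarithms are binary, and machine words have
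$\Theta(\log m)$ bits.

\begin{definition}[Free MDD]
A free MDD is a directed acyclic multigraph $(V,E)$ with two distinct
nodes, root and terminal, such that every node is on a path from root
to terminal. Each edge is labelled by at most one single assignment,
and no variable occurs twice on a path. Its size is $m=|E|+N+2$.
\end{definition}

Edges leaving the same node may have equal labels or test different
variables. The ordered MDDs of \cite{TAP}, with long edges, are a
special case. A path from root to terminal is \emph{valid} if all its
labels lie in the current domains, and an edge is valid if it is on a
valid path. A \emph{solution} is an assignment from the current domains
that agrees with all labels of some valid path. A variable is
\emph{skippable} if some valid path does not mention it. GAC holds if
every value in every domain occurs in a solution.

\begin{definition}[View]
A view of $x_i$ is a partial function $f$ on the initial domain of
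$x_i$, given as a table. Its value in a solution is $f(x_i)$, where
``undefined'' counts as a value. Two views coincide if they have the
same value in every solution. A family of views is sparse if, for each
single assignment $(x_i,v)$, only $O(1)$ of its views of $x_i$ are
defined at $v$.
\end{definition}

The basic sparse family has the identity view of every variable and,
for every $(x_i,v)$, the view that maps $v$ to \emph{true} and is
undefined elsewhere. Its coinciding pairs give all implied equalities
$x_i=x_j$ and all implied equivalences
$(x_i=v)\Leftrightarrow(x_j=w)$.

\section{Searching with a free MDD}\label{sec:search}
We use the interface of \cite{TAP}. A call to \textsc{Remove} deletes
some values from the domains, and branching is a special case of it.
There are at most $N$ such calls on a search path. The constraint
answers with failure, or with the values that lost their support and
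the classes of views that merged. Classes never split on a search path,
because the set of solutions only shrinks. \textsc{Backtrack} undoes
memory writes from a stack, in time proportional to their number.

We name each class by its least member and sort the answers. They are
then determined by the calls alone. We assume that the solver uses only
these answers, and not the internal state or running time of the
constraint. The search tree is therefore independent of our random
choices, and on each of its paths the calls can be treated as fixed in
advance. They are still revealed one at a time.

\begin{theorem}\label{thm:main}
For a free MDD of size $m$ and a sparse family of views, GAC and the
partition into classes of coinciding views can be maintained without
error. If the solver uses only the answers of the constraint, the
expected time on any root-to-leaf path of the search tree, including
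initialization, is bounded by $T$ in \eqref{eq:T}.
\end{theorem}

The space used is bounded by the time. Unlike in \cite{TAP}, it need
not be linear.

\section{Calculating domains and equalities}\label{sec:read}
\subsection{The gain lattice}
Let $G$ be a multigraph in which each edge $e$ has an orientation and
an integer vector $a(e)$, its \emph{gain}. A walk may use an edge in
either direction. It collects $a(e)$ going forwards and $-a(e)$ going
backwards. Let $\Lambda(G,a)$ be the additive group generated by the
gains of the closed walks. The next two sections prove the following.

\begin{theorem}\label{thm:lattice}
Let $1\le N\le m$ and $m\ge4$. Let $G$ have at most $m$ vertices and
$m$ edges, with gains of dimension at most $3N$ and $\ell_1$-norm at
most $2$. Suppose that edges are deleted online in at most $N$ batches,
chosen independently of the random choices of the algorithm. In
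expected total time $T$ one can explicitly maintain a sparsely stored
integer matrix $A$ whose rows generate $\Lambda(G,a)$, initially and
after every batch. It has $O(m\log m)$ rows and entries of $O(\log m)$
bits.
\end{theorem}

In particular the expected total number of changes to entries of $A$ is
at most $T$.

For an MDD, let $G$ consist of the valid edges and a \emph{return edge}
from terminal to root. The valid edges are maintained as in
\cite{Pesant,TAP}: delete the edges with removed labels, and then
repeatedly delete the edges at inner nodes that have no incoming or no
outgoing edge. This takes $O(m)$ time per search path and uses no
variable order. The constraint fails if no valid path is left or a
domain is empty.

Gains have one coordinate $0$, one coordinate for each variable and one
for each single assignment. An edge labelled $(x_i,v)$ has a $1$ in the
coordinates $x_i$ and $(x_i,v)$. The return edge has a $1$ in
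coordinate $0$. All other entries are zero. The \emph{vector} of a
valid path is its gain plus that of the return edge.

\begin{lemma}\label{lem:paths}
The vectors of the valid paths generate $\Lambda(G,a)$.
\end{lemma}
\begin{proof}
They are gains of closed walks. Conversely, a closed walk defines an
integer circulation. Every edge lies on a directed cycle, so adding
enough directed cycles makes the circulation nonnegative. It is then a
sum of simple directed cycles. Each of these cycles is a valid path
followed by the return edge. \qed
\end{proof}

Thus a linear relation holds between columns of $A$ exactly when it
holds between the same coordinates on all valid paths.

\subsection{Performing \textsc{Remove}}
\begin{proof}[of Theorem~\ref{thm:main}, given
Theorem~\ref{thm:lattice}]
We need to compare changing sparse arrays exactly. Store each array as
a binary trie over its index set, with zero subtrees pruned. Name each
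trie node by looking up its value, or the names of its children, in a
shared balanced search tree. Changing an entry costs $O(\log^2m)$, and
two arrays are equal exactly when their roots have the same name.

By Lemma~\ref{lem:paths}, $x_i$ is not skippable exactly when column
$x_i$ of $A$ equals column $0$. Keep the skippable variables in a
dictionary under the names of their columns, and look up the name of
column $0$ after every call. A value $v\in D_i$ occurs in a solution
exactly when $x_i$ is skippable or some valid edge has the label
$(x_i,v)$. A variable stops being skippable at most once, so a counter
of valid edges for each label now maintains GAC.

Once GAC is restored, give each view $f$ of $x_i$ a key of one of three
types.
\begin{enumerate}
\item If $f$ is constant on $D_i$, the key is that constant.
\item Otherwise, if $x_i$ is skippable, the key is $i$ together with
  the restriction of $f$ to $D_i$.
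\item Otherwise the key is the array
  $A_f[r,c]=\sum_{v:f(v)=c}A[r,(x_i,v)]$, indexed by rows $r$ and
  defined values $c$.
\end{enumerate}
Two views coincide exactly when their keys are equal. Indeed, by GAC
the views of type 1 are those that are constant on the solutions. The
value of a view of type 2 can be changed in some solution by changing
only $x_i$. It therefore coincides only with views of $x_i$, namely
those that agree with it on $D_i$. Two views of type 3 coincide exactly
when, for every defined $c$, they take the value $c$ on the same valid
paths. By Lemma~\ref{lem:paths} this is equality of their arrays.

By sparsity, a change to an entry of $A$ or the loss of a value changes
$O(1)$ entries of the arrays and restrictions. To detect constancy,
count for each view how many values of the domain it maps to each $c$.
A view can become constant only if it loses a table entry or is defined
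on the whole remaining domain. The latter views are among the $O(1)$
views defined at any one remaining value. A view changes type at most
twice.

Finally, keep one representative of each class in a dictionary under
its key. After a call, take out all representatives whose keys changed
and insert them again, merging classes on collision. The total work is
$\log^{O(1)}m$ times the sum of $m$ and the number of changes to $A$.
\qed
\end{proof}

\section{Clustering the graph}\label{sec:cluster}
We prove Theorem~\ref{thm:lattice} in $k$ rounds, all of which run
online. A round splits off some generators, and passes on the same
graph with far fewer edges of nonzero gain. The parameters are
\begin{gather*}
k=\max\bigl\{1,\bigl\lceil\sqrt{\log N/\log\log m}\,\bigr\rceil\bigr\},
\qquad \lambda=\lceil c_0\log m\rceil,\qquad
\rho=\max\{\lambda,\lceil N^{2/k}\rceil\},\\
h=12\rho,\qquad Q=h\lambda,\qquad \Delta=hQ .
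\end{gather*}
The constant $c_0$ is large enough that $2^\lambda\ge4m^2\Delta$.

\subsection{Streams and blocks}
The input to a round is a \emph{stream} of operations on $G$. Initially
all gains are zero and no edge is marked. An operation \emph{deletes}
an edge, \emph{marks} a present unmarked edge, or \emph{changes} one
coordinate of the gain of a present marked edge by $\pm1$. The stream
comes with an integer $\ell\ge1$, its \emph{norm}, which bounds the
$\ell_1$-norm of every gain at all times. Put $B=\Delta\ell$. If the
stream has $M$ marks and $R$ changes, its \emph{weight} is
\[
  W=M+R/B .
\]
Until Section~\ref{sec:complexity} we consider one fixed stream. The
algorithm knows $\ell$, but not $W$.

A \emph{block} is a connected component of the subgraph of present
unmarked edges. Blocks only split, and any two vertices of a block are
joined by a walk of gain zero. Let $H$ be the undirected multigraph
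whose nodes are the blocks and whose edges are the present marked
edges. For a union of blocks $U$, let $H[U]$ be the induced subgraph.
The distance between two vertices means the distance between their
blocks. If marked edges have positive lengths that never decrease, then
distances in $H[U]$ never decrease.

The \emph{volume} $w(U)$ is the sum over $v\in U$ of one plus the
initial degree of $v$, so the total volume is at most $3m$. Splits are
detected by the deterministic connectivity structure of \cite{HDT},
which takes $O(\log^2m)$ amortized time per update. We list the half of
smaller volume by searching both halves in lockstep. A vertex is in the
smaller half $O(\lambda)$ times. Hence the blocks and their lists of
incident edges cost $O(m\lambda^2)$ in total.

The following is the algorithm of \cite{ES}, with splitting nodes.

\begin{lemma}\label{lem:es}
Let $U$ be a union of blocks, let $r\in U$ and $L\ge\lambda$, and let
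marked edges have nondecreasing positive integer lengths. From any
moment on, the distances to $r$ in $H[U]$, capped at $L+1$, can be
maintained in total time $O(w(U)L)$ plus $O(1)$ per operation inside
$U$. A shortest path of length at most $L$ can be listed in constant
time per edge.
\end{lemma}
\begin{proof}
Each block $u$ has an estimate $d(u)$, initially zero, which both
halves inherit at a split. It has a list of its \emph{tight} edges,
those edges to a block $u'$ whose length is $d(u)-d(u')$. While some
block $u$ with $r\notin u$ and $d(u)\le L$ has no tight edge, increment
$d(u)$ and rescan its edges. The estimates at the two ends of an edge
never differ by more than its length, so they are lower bounds on the
distances. When the loop stops, tight edges lead to $r$ from every
block with $d(u)\le L$, so these estimates are exact. Each vertex takes
part in at most $L+1$ increments. At a split only the smaller half is
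scanned. \qed
\end{proof}

\subsection{Carving balls}
Give a marked edge $e$ that has been changed $\mathit{ch}(e)$ times so
far the \emph{coarse length}
\[
  \mu(e)=1+\lfloor \mathit{ch}(e)/B\rfloor .
\]
The final coarse lengths of all edges ever marked sum to at most $W$.

A \emph{cluster} has a fixed vertex set $U$, a shrinking \emph{core}
$C\subseteq U$, and a \emph{centre} $r\in U$. Both $U$ and $C$ are
unions of blocks, and the cores partition the vertices. A centre is
always drawn from $U$ with probability proportional to volume, using
fresh randomness. It need not lie in the core. We start with one
cluster in which $U=C$ is the set of all vertices.

Initially and after each operation we apply the following rule for as
long as some core $C$ has a block $u$ at coarse distance more than
$3\rho$ from its centre in $H[U]$.

\begin{enumerate}
\item Let $Z_j$ be the ball of coarse radius $j$ around $u$ in $H[C]$,
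  and let $\partial_j$ be the number of edges of $H[C]$ leaving it.
  Put $\sigma_j=\sum_{i<j}\partial_i$. Find the least $j\ge0$ with
  $\partial_j\le(\lambda/\rho)\sigma_j$.
\item If $w(Z_j)\le w(U)/2$, remove $Z_j$ from $C$ and create a cluster
  with vertex set and core $Z_j$. The $\partial_j$ edges are now
  \emph{cut}.
\item Otherwise draw a new centre for $U$.
\end{enumerate}

A present edge is cut exactly when its ends are in different cores. A
\emph{period} of a vertex is a maximal time interval during which it
stays in the core of one cluster and that cluster keeps its centre.

\begin{lemma}\label{lem:cluster}
The number of edges ever cut is always $O(W\lambda^2/\rho)$. The
largest number $p$ of periods of any vertex has expectation
$O(\lambda^2)$. Each cluster draws at most two centres in expectation,
and the expected total time is $(m\rho+R)\lambda^{O(1)}$.
\end{lemma}
\begin{proof}
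Step 1 stops with $j\le\rho$. Otherwise $\sigma_1\ge1$ and
$\sigma_{\rho+1}\ge(1+\lambda/\rho)^\rho\ge2^\lambda$, although
$\sigma_{\rho+1}\le(\rho+1)m$.

An edge $e$ leaves at most $\mu(e)$ of the balls $Z_i$. So the edges
cut in step 2 are paid for by charging $(\lambda/\rho)\mu(e)$ to each
edge $e$ of $H[C]$ with an end in $Z_j$. Such an edge is either cut,
and never charged again, or moves to a cluster of at most half the
volume. It is charged $O(\lambda)$ times, which proves the first claim.
By the same halving, each vertex lies in $O(\lambda)$ sets $U$. These
sets are distinct and form a laminar family, so there are at most $2m$
clusters.

Condition on everything up to the creation of a cluster. Call a ball of
radius $\rho$ in $H[U]$ \emph{heavy} if its volume exceeds $w(U)/2$.
Step 3 is executed only when the ball around $u$ is heavy. If a heavy
ball exists at some moment from the creation on, let $Y$ be the vertex
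set of one at the last such moment. The set $Y$ depends on the stream
and on $U$, but not on the centres. Up to that moment the vertices of
$Y$ are within distance $2\rho$ of each other, and every heavy ball
meets $Y$. So if the centre is in $Y$, a block with a heavy ball is
within $3\rho$ of it, and step 3 is never executed again. Each draw
lands in $Y$ with probability more than $1/2$.

The number of draws of a cluster therefore exceeds $t$ with probability
at most $2^{-t}$. Its mean is at most two, and its maximum over the
clusters has mean $O(\lambda)$. This gives the bound on $p$.

Far blocks are found by Lemma~\ref{lem:es} with $L=3\rho$, restarted
for each new centre. Step 1 takes $O((w(Z_j)+\rho)\lambda)$ time by
Dijkstra's algorithm, and is followed by a new cluster or a new draw.
Since the sets $U$ have total volume $O(m\lambda)$, the time bound
follows. \qed
\end{proof}

\section{Maintaining the lattice}\label{sec:lattice}
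\subsection{Paths that rarely change}
Every block will store a path in $H[U]$ to the centre of the cluster
whose core contains it. To choose these paths we use a second length
function, whose randomness is independent of the centres.

For each edge draw $\xi_e\in\{0,\dots,Q\}$ independently, with
$\Pr[\xi_e=j]$ proportional to $(1-1/h)^j$. Keep a counter $\eta_e$,
initially zero. At each change of $e$, first update $\mu(e)$, and then
toss a coin that shows heads with probability
\[
  q=Q/B=1/(h\ell).
\]
On heads increment $\eta_e$, unless $\eta_e=2Q\mu(e)$, in which case we
call $e$ \emph{saturated}. The \emph{fine length} of a marked edge is
\[
  \tau(e)=2Q-\xi_e+\eta_e .
\]
It never decreases, and $Q\le\tau(e)\le4Q\mu(e)$. After the clusters
have been updated, each block of a core is thus within fine distance
$12\rho Q=\Delta$ of its centre. A fine shortest path to the centre has
at most $h$ edges.

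Each block stores such a shortest path, and we call it the path of each
of its vertices. An operation \emph{hits} a vertex $v$ if afterwards
the path of $v$ is longer, or is no longer a path in $H[U]$ from the
block of $v$ to the block of the centre. A path that is not hit remains
shortest, since distances never decrease. We replace a path only after
a hit or at the start of a period, and call either event a
\emph{reset}. When a block splits, at most one half can keep its path.
A \emph{relay} for $v$ is a change of an edge that is on the path of
$v$ just before the change. Define
\[
 \mathit{cost}(v)=h\ell\cdot(\text{number of resets of }v)
                  +(\text{number of relays for }v).
\]

\begin{lemma}\label{lem:stable}
Conditioned on the whole history of the clusters, every vertex $v$ has
expected cost at most $O(phB)+R/(2m)$.
\end{lemma}
\begin{proof}
The history of the clusters is independent of $\xi$ and of the coins.
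Fix the coins as well, and consider one period of $v$. The run is now a
function of $\xi$.

Fix an operation inside the period. Suppose that it hits $v$ under
$\xi$, and that no coordinate of $\xi$ equals $Q$. Let $P$ be the path
of $v$ just before the operation. Obtain $\xi'$ by adding one to
$\xi_e$ for every $e\in P$. No other simple path with the same ends
contains all edges of $P$. So under $\xi'$ the path $P$ is the
\emph{unique} shortest path before the operation. Hence $\xi'$
determines $P$ and $\xi$, and the map $\xi\mapsto\xi'$ is injective.
Moreover
\[
  \Pr[\xi']\ \ge\ (1-1/h)^h\Pr[\xi]\ \ge\ \Pr[\xi]/4 .
\]

Under $\xi'$ the operation strictly increases the fine distance from
$v$ to the centre. To see this, take a path $P''$ between them after
the operation. Its previously marked edges contain a path $P'$ between
them before the operation. The old length of $P'$ is at most the new
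length of $P''$, with equality only if $P'=P''$ and this path has not
grown. If the new length of $P''$ were the old distance, uniqueness
would give $P=P'=P''$. Then $P$ would have survived with its length
unchanged. Whether this happens does not depend on $\xi$, so it
contradicts the hit.

Some $\xi_e$ equals $Q$ with probability at most
$m(1-1/h)^Q\le m2^{-\lambda}$. Therefore
\[
 \Pr[\text{the operation hits }v]\ \le\
 4\Pr[\text{it increases the distance}]+m2^{-\lambda}.
\]
Throughout the period the distance is a nondecreasing integer in
$[0,\Delta]$. Only deletions, marks, and increments of counters
$\eta_e\le\Delta$ can hit, and there are at most $m(\Delta+3)$ of
these. Summing over them gives at most $4\Delta+1$ expected hits in the
period. So $v$ has $O(p\Delta)$ resets in expectation.

Now let the coins be random again, and fix a change of an edge $e$.
Fewer than $B\mu(e)$ coins have been tossed for $e$, so the expected
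number of heads is at most $Q\mu(e)$. By the Chernoff bound, $e$ is
saturated with probability at most $\exp(-Q/3)\le1/(2m)$. If $e$ is on
the path of $v$ and is not saturated, the fresh coin causes a reset of
$v$ with probability at least $q$. Hence
\[
 \Pr[\text{the change is a relay for }v]\ \le\
 h\ell\cdot\Pr[v\text{ is reset at this change}]+1/(2m).
\]
Sum over the $R$ changes and use $\Delta\ell=B$. \qed
\end{proof}

\subsection{Splitting off generators}
The path of $v$ extends, through unmarked edges, to a walk in $G$ from
$v$ to the centre. Let $\varphi(v)$ be its gain. It is a signed sum of
at most $h$ edge gains, and it is the same for all vertices of a block.
For a present edge $e$ oriented from $u$ to $v$ put
\[
  b(e)=a(e)+\varphi(v)-\varphi(u).
\]
Then $b(e)=0$ for unmarked edges, and every $b(e)$ has $\ell_1$-norm at
most $\ell'=(2h+1)\ell$. If $e$ is not cut, the round stores $b(e)$ as
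a \emph{row} and sets $a'(e)=0$. If $e$ is cut, it sets $a'(e)=b(e)$.
The row of a cut or deleted edge is zero.

The round produces an \emph{output stream} that describes $a'$. It
copies every deletion and marks an edge when it is cut. After each
input operation it moves $a'(e)$ to its new value by unit changes,
performing first those that decrease an absolute value. The output
stream has norm $\ell'$.

\begin{lemma}\label{lem:round}
After each input operation has been processed, the rows together with
$\Lambda(G,a')$ generate $\Lambda(G,a)$. The output stream has expected
weight $O(W\lambda^4/\rho)$. The round takes expected time
$(m\Delta+WhB)\lambda^{O(1)}$.
\end{lemma}
\begin{proof}
The ends of an uncut edge $e$ have the same centre. So $b(e)$ is the
$a$-gain of the closed walk from the centre through $e$ and back, and
all rows lie in $\Lambda(G,a)$. On a closed walk the terms $\varphi$
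cancel, so its $a$-gain equals its $b$-gain. This is its $a'$-gain plus
an integer combination of rows. Both inclusions follow.

A reset changes $\varphi(v)$ by at most $2h\ell$ in $\ell_1$-norm. A
relay without a reset changes it by one, and nothing else changes it.
The number of output changes of a cut edge $e$ with ends $u,v$ is thus
\[
  O\bigl(\ell'+\mathit{ch}(e)+\mathit{cost}(u)+\mathit{cost}(v)\bigr).
\]
The set of cut edges is determined by the history of the clusters. We
may therefore apply Lemma~\ref{lem:stable} to their ends, and then
average using Lemma~\ref{lem:cluster}. The expected number of output
changes is
\[
  O(R)+O(W\lambda^2/\rho)\cdot O(\lambda^2hB).
\]
To obtain the weight, divide this by $\Delta\ell'\ge hB$ and add the
$O(W\lambda^2/\rho)$ marks. Since $R\le WB$, the result is
$O(W\lambda^4/\rho)$.

It remains to bound the time. New paths are read from one instance of
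Lemma~\ref{lem:es} for each centre drawn, with fine lengths and
$L=\Delta$. These instances cost $(m\Delta+R)\lambda^{O(1)}$ in
expectation. Each edge keeps a list of the stored paths that use it.
This finds the relays, and the hits caused by the deletion or growth of
a marked edge. Any other hit is caused by a split. The half that loses
the start of its own path is found directly. In each later block on a
path, we record the two vertices at which the path enters and leaves,
where the centre counts as the last exit. The record is stored at both
vertices. A scan of the smaller half finds the records broken by a
split, and each record is scanned $O(\lambda)$ times.

Store the vectors sparsely in balanced trees. A reset of a block then
costs $h\ell\lambda^{O(1)}$ for each incident marked edge, and a relay
costs $\lambda^{O(1)}$ for each. This covers the path, its records,
$\varphi$, the rows and the output. A block without marked edges
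contains its centre and has the empty path. So the remaining work is at
most $\lambda^{O(1)}$ times $m$ plus the sum of
$\ell'+\mathit{ch}(e)+\mathit{cost}(u)+\mathit{cost}(v)$ over the at
most $W$ edges $e=uv$ that are ever marked. By
Lemmas~\ref{lem:cluster} and~\ref{lem:stable} this sum has expectation
$O(W\lambda^2hB)$. \qed
\end{proof}

\subsection{Complexity}\label{sec:complexity}
A round multiplies the norm by $O(\rho)$ and the expected weight by
$O(\lambda^4/\rho)$. Their product grows only by a polylogarithmic
factor, which is what allows the rounds to be composed.

\begin{proof}[of Theorem~\ref{thm:lattice}]
Stream $0$ marks all edges, writes their gains, and then performs the
deletions. It has norm $2$ and weight $O(m)$. For $i<k$, round $i$
turns stream $i$ into stream $i+1$, using its own random choices.
Stream $i$ is independent of these choices, so Lemma~\ref{lem:round}
applies conditionally on it. Its bounds are affine in the weight. For
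some constant $c$, the parameters of stream $i$ therefore satisfy
\[
  \mathrm{E}[W_i]\le O(m)\,(c\lambda^4/\rho)^i,\qquad
  B_i\le2\Delta(25\rho)^i .
\]
The expected time of all rounds together is at most
$mh\Delta\,(25c\lambda^4)^k\lambda^{O(1)}$.

For stream $k$ we only maintain the blocks and the gains. Initially and
after each batch we compute a rooted spanning forest of its graph $H$,
ignoring isolated blocks. Let $\varphi$ be the gain of the tree path to
the root, and store $b(e)$ as a row for every marked edge. These rows
generate the lattice of stream $k$, by the first paragraph of the proof
of Lemma~\ref{lem:round} with no edge cut. There are at most $N+1$ such
computations, each taking $N\lambda^{O(1)}$ time per marked edge. As
$\rho^k\ge N^2$, their expected total cost is at most
$m(c\lambda^4)^k\lambda^{O(1)}$.

Let $A$ consist of these rows and the rows of all rounds. There are at
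most $(k+1)m$ of them. By Lemma~\ref{lem:round} and induction they
generate $\Lambda(G,a)$. Their entries are at most
$O(m(25\rho)^k)=m^{O(1)}$ in absolute value. Finally
$h\Delta=O(\rho^3\lambda)$, so the expected time is at most
\[
  m\,N^{6/k}\,(25c\lambda^4)^k\,\lambda^{O(1)} .
\]
By the choice of $k$ this is $T$. \qed
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}.

\section{Application to other consequences}\label{sec:other}
\subsection{Linear equations}
Represent a solution by its indicator vector $y\in\{0,1\}^N$, where
$y_{i,v}=1$ if $x_i=v$. The equations of the affine hull of these
vectors include, over $\mathbb{Q}$, all implied linear equations
between numerical variables. Over $\mathbb{F}_2$ they include all
implied parity constraints.

\begin{corollary}\label{cor:affine}
Let $\mathbb{K}$ be $\mathbb{Q}$ or a fixed prime field. In the setting
of Theorem~\ref{thm:main}, the equations of the affine hull of the
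solutions over $\mathbb{K}$ can be output in reduced echelon form after
every call that does not fail. The expected time per search path is
$T+(N\log m)^{O(1)}$, and all outputs on the path are correct with
probability at least $1-1/m$.
\end{corollary}
\begin{proof}
If $x_i$ is skippable and $v,v'\in D_i$, then two solutions differ only
in having $x_i=v$ and $x_i=v'$. So the hull is a direct product. Each
skippable variable contributes the factor defined by
$\sum_v y_{i,v}=1$ and by $y_{i,v}=0$ for $v\notin D_i$. The last
factor is the hull of the valid paths on the other variables. By
Lemma~\ref{lem:paths}, its equations are the linear relations between
column $0$ of $A$ and the columns $(x_i,v)$ of these variables. It
therefore suffices to maintain $(N\log m)^{O(1)}$ vectors that span the
row space of $A$.

Let $J\le3N$ be the number of columns. Put every row into one of $4J^2$
buckets at random, and give it a random coefficient from a set of $8J$
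field elements. Use an extension field if necessary, which does not
affect the reduced echelon form. Maintain the weighted sum of each
bucket. A change in $A$ changes one entry of one sum.

After a given call, fix a basis among the rows. Its members fall into
distinct buckets with probability at least $7/8$. In that case a
suitable maximal minor of the sums of these buckets is a nonzero
polynomial of degree at most $J$ in the coefficients, as one sees by
giving all other rows coefficient zero. By the Schwartz--Zippel lemma
it vanishes with probability at most $1/8$. Use $O(\log m)$ independent
copies, and apply Gaussian elimination to all their sums after each
call. The correct outputs do not depend on the random choices, so a
union bound over the calls of the error-free run completes the proof.
\qed
\end{proof}

\subsection{Binary relations}
Fix a relation $\Gamma$ between two finite sets of values. We are given
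an MDD and two disjoint sets of variables, ranging over the first and
the second set of values respectively. To \emph{watch} $\Gamma$ is to
report, initially and after every call, whether there are $x$ in the
first set and $x'$ in the second such that $\Gamma(x,x')$ holds in
every solution. The relation is \emph{rectangular} if
$(\alpha,\beta'),(\alpha',\beta'),(\alpha',\beta)\in\Gamma$ always
imply $(\alpha,\beta)\in\Gamma$.

The Orthogonal Vectors hypothesis says that for no $\varepsilon>0$ can
a randomized algorithm decide, in time $s^{2-\varepsilon}d^{O(1)}$,
whether two sets of $s$ vectors in $\{0,1\}^d$ contain a pair, one from
each set, with inner product zero. It follows from the randomized
Strong Exponential Time Hypothesis \cite{Williams}.

\begin{theorem}\label{thm:dichotomy}
In the setting of Theorem~\ref{thm:main}, a rectangular relation can be
watched in expected time $T$ per search path. Under the Orthogonal
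Vectors hypothesis, no other relation can be watched in expected time
$O(m^{2-\varepsilon})$ for any $\varepsilon>0$. This holds even for
ordered MDDs without long edges, and with no calls to \textsc{Remove}.
\end{theorem}
\begin{proof}
Regard $\Gamma$ as a bipartite graph. If it is rectangular, each
connected component is complete bipartite. Give each variable the view
that maps a value to its component. Then $\Gamma(x,x')$ holds in every
solution exactly when the views of $x$ and $x'$ coincide. Apply
Theorem~\ref{thm:main}, and record for each class which of the two sets
of variables it meets.

Otherwise choose $(\alpha,\beta)\notin\Gamma$ with
$(\alpha,\beta'),(\alpha',\beta'),(\alpha',\beta)\in\Gamma$. Let the
vectors be $u_1,\dots,u_s$ and $u'_1,\dots,u'_s$. The root tests a
variable with domain $\{1,\dots,d\}$. Its edge with value $t$ leads to
a chain that tests $x_1,\dots,x_s,x'_1,\dots,x'_s$ in this order. The
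chain always permits $x_i=\alpha'$ and $x'_j=\beta'$. It permits
$x_i=\alpha$ if $u_i[t]=1$, and $x'_j=\beta$ if $u'_j[t]=1$. It permits
nothing else. The size is $O(sd)$. Some solution violates
$\Gamma(x_i,x'_j)$ exactly when $u_i$ and $u'_j$ have a common $1$. So
the first report decides the Orthogonal Vectors instance. \qed
\end{proof}

\subsection{Why subtraction is needed}
Tracking valid edges and their labels amounts to evaluating, under
deletions, a monotone circuit of linear size whose inputs say which
values remain. No such circuit can find the equalities.

\begin{proposition}\label{prop:monotone}
There are ordered MDDs of arbitrarily large size $m$, with $O(m)$ pairs
of variables, such that any monotone circuit of fan-in two that outputs
for each pair whether some solution has $x_i\ne x_j$ has size
$\Omega(m^{3/2}/\log^5m)$.
\end{proposition}
\begin{proof}
Take a uniformly random binary $s\times s$ matrix. The root selects a
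row, and a path then assigns that row to $x_1,\dots,x_s$, so
$m=\Theta(s^2)$. Keep the domains of $x_1,\dots,x_s$ full. The output
for $\{i,j\}$ is the disjunction, over the rows in which columns $i$
and $j$ differ, of the inputs saying that the row can still be
selected. With high probability each disjunction has at least $s/3$
terms.

Put $t=\lceil4\log s\rceil$. Any $t^2$ pairs, viewed as edges of a
graph on the columns, contain a forest with $t$ edges. All pairs of a
given such forest differ on $t$ given rows with probability $2^{-t^2}$.
As $s^{3t}2^{-t^2}=o(1)$, with high probability no $t^2$ outputs have
$t$ terms in common.

Mehlhorn \cite{Mehlhorn} proved that if any $g+1$ members of a family
of disjunctions $f_i$ share at most $t$ terms, then a monotone circuit
for the family has at least $\sum_i(|f_i|/t-1)/g^2$ gates. With
$g=t^2$ this is $\Omega(s^3/\log^5s)$. \qed
\end{proof}

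\section{Conclusion}
Up to a factor $m^{o(1)}$ in expected time, amortizing propagation over
a search path needs neither a variable order nor smoothness. The same
budget pays for all implied equalities, and under the Orthogonal
Vectors hypothesis it pays for no binary relation that is not an
equality between views. The algorithm is randomized and its constants
are large, so we make no claim about its speed in practice. We leave
open whether the overhead can be made polylogarithmic, whether
randomness can be avoided, and whether the result extends to diagrams
with AND nodes.

\end{document}
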